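\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\tp}{top}
\title{Exact Phase Transitions and Ground State Energies of Quantum Model RB with Growing Domains and Small Tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Growing domains make the satisfiability threshold of Model RB exactly computable. In this paper we show that they do the same for random quantum satisfiability, although the threshold is no longer given by the first moment. In quantum Model RB, each of $rn/p$ constraints picks $k$ of $n$ variables of dimension $d$ and forbids a random subspace of dimension $q=pd^k$. Let $k\ge2$ and $r>0$ be fixed and let $p\ln d\to0$. We prove that the ground state energy per variable converges to a limit given by a variational formula, and that the limit is positive exactly when $r>(k-1)^{k-1}/k^{k+1}$. Below this value the instance is satisfiable with high probability, provided that $q=o(d)$ or $p\ln n\to0$. Thus constraints of rank one give an exact phase transition however slowly $d$ tends to infinity. The main tool applies to every constraint hypergraph of maximum degree $O(1/p)$: up to $o(n)$, the ground state energy is the bottom of the spectrum of a classical Markov chain on heaps of pieces.
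\end{abstract}

\section{Introduction}

Two basic questions about a random constraint satisfaction problem (CSP) are where it stops being satisfiable, and how many constraints must be violated beyond that point. Both have quantum versions. In quantum satisfiability \cite{bravyi}, a constraint forbids a subspace instead of a set of tuples, and the least number of violated constraints becomes the ground state energy of a local Hamiltonian. Solutions may be entangled, so there is no list of assignments to which the usual moment calculations could be applied.

For classical CSPs, Xu and Li \cite{xuli} found that the threshold can be located exactly once the domain size $d$ grows with the number $n$ of variables. Their Model RB has $d=n^\alpha$ and constraints of length $k$. Liu, Xu and Zhou \cite{lxz} weakened the requirement on $\alpha$ from $\alpha>1/k$ to $\alpha>1/(2k-1)$, and asked how slowly the domain may grow if the threshold is to remain exact; see also \cite{fm}. Work on random quantum satisfiability has concentrated on $d=2$ and constraints of rank one. There the threshold density is $1/2$ for $k=2$ \cite{lmss}. For large $k$, a lower bound of order $2^k/k^2$ was proved in \cite{aks}, and the upper bound of order $2^k$ in \cite{bmr} was improved to order $2^k/k$ in \cite{rav}. Strong refutation for $k=3$ was studied in \cite{chanxu}.

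In this paper we answer both questions for the quantum version of Model RB, for every fixed $k\ge2$, when the tightness $p$ satisfies $p\ln d\to0$. We determine the limiting ground state energy at every density, and we find the exact density at which it becomes positive. This density is also the satisfiability threshold if the rank of the constraints is $o(d)$, or if $p\ln n\to0$. In the first case no rate of growth of $d$ is needed. Technically, we expand a low-energy state in the random entries of the constraints, so that each constraint acts as a creation operator. Two such operators that share a variable have almost orthogonal ranges. We make them exactly orthogonal, separately at each variable, and the Hamiltonian turns into the generator of a Markov chain. The errors made at different variables add rather than multiply, which is why $n$ may be arbitrarily large compared with $d$.

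\section{Background and Motivations}

Let $d\ge2$. Each variable $v\in[n]$ has the state space $\C^d$, and $\mathcal H=(\C^d)^{\otimes n}$. Let $q$ be an integer with $1\le q<d^k$. We call $q$ the \emph{rank} and $p=q/d^k$ the \emph{tightness}. Given $(n,d,k,q,r)$, an instance of \emph{quantum Model RB} is generated in two steps.

\emph{Step 1.} Choose $m=\lfloor rn/p\rfloor$ scopes $S_1,\dots,S_m$, independently and uniformly among the $k$-subsets of $[n]$.

\emph{Step 2.} For each $i$, choose independently a uniformly distributed $q$-dimensional subspace $F_i$ of $(\C^d)^{\otimes S_i}$.

Let $P_i$ be the orthogonal projector onto $F_i$, tensored with the identity on the other variables. Put
\[
H=\sum_{i=1}^mP_i,\qquad X=\dim\ker H,\qquad E_0=\lambda_{\min}(H).
\]
The instance is \emph{satisfiable} if $X>0$, or equivalently if the \emph{ground state energy} $E_0$ is zero. The case $d=2$, $q=1$ is random quantum $k$-SAT.

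If each $F_i$ is instead spanned by $q$ random standard basis vectors, we recover Model RB. Then $X$ is the number of solutions, $E_0$ is the least number of violated constraints, and the following is known.

\begin{theorem}[\cite{xuli,lxz}]
In Model RB, let $k,p,\alpha$ be fixed, with $d=n^\alpha$, $(2k-1)\alpha>1$ and $kp\ge-\ln(1-p)$. Then there is a sharp satisfiability threshold at $m\sim n\ln d/|\ln(1-p)|$.
\end{theorem}

This is the point where $d^n(1-p)^m=1$. For small $p$ the same count would put the transition at $r\approx\ln d$. In the quantum model, the standard guarantee of satisfiability is the quantum local lemma \cite{aks,smlm}, which reaches only a constant $r$. We use the following form of it, whose short proof is recalled in Section 5. Let
\[
c_k=\frac{(k-1)^{k-1}}{k^k}=\max_{0\le z\le1}z(1-z)^{k-1}.
\]

\begin{theorem}[see \cite{smlm}]\label{lll}
Consider any quantum constraints with scopes of sizes between $1$ and $k$, and let $p_i=\dim F_i/d^{|S_i|}$. If $\sum_{i:v\in S_i}p_i\le c_k$ for every $v$, then $X\ge(d(1-1/k))^n$.
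\end{theorem}

Sattath, Morampudi, Laumann and Moessner \cite{smlm} extended Shearer's criterion to quantum constraints, obtained the constant $c_k$ from regular trees, and conjectured that the criterion is tight in large dimension. He, Li, Sun and Zhang \cite{hlsz} proved this for a fixed hypergraph and fixed tightness, with suitable dimensions that depend on both. Also for a fixed hypergraph and $d\to\infty$, the limiting moments of random local Hamiltonians are described by heaps of pieces \cite{ml,cc}, and convergence of norms is known for related tensor models \cite{mt,cgvh}.

These results do not control a system whose size and degrees grow with $d$. For rank one, a variable lies in about $krd^k$ constraints, and all small subinstances are satisfiable (see Claim 5.3). Whether a growing domain still gives an exact transition in this situation, and what the energy is beyond it, are the questions behind this paper.

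\section{Main Results}

In the first two theorems, $k\ge2$ and $r>0$ are fixed, while $d$ and $q$ depend on $n$. Since $p\ge d^{-k}$, the condition $p\ln d\to0$ implies $d\to\infty$.

\begin{theorem}\label{th1}
Let $r_{cr}=(k-1)^{k-1}/k^{k+1}$, and suppose that $p\ln d\to0$. Then
\begin{align}
\lim_{n\to\infty}\Pr[X>0]&=1\quad\text{if } r<r_{cr},\text{ and either } q=o(d)\text{ or }p\ln n\to0,\label{sat}\\
\lim_{n\to\infty}\Pr[X>0]&=0\quad\text{if } r>r_{cr}.\label{unsat}
\end{align}
Under the conditions of \eqref{sat}, $X=d^{(1-o(1))n}$ with high probability.
\end{theorem}

For $q=1$ the only requirement is $d\to\infty$, and we get the following table.
\begin{center}
\begin{tabular}{lllll}
$k$&2&3&4&5\\ \hline
critical $m/n$&$d^2/8$&$4d^3/81$&$27d^4/1024$&$256d^5/15625$
\end{tabular}
\end{center}

To describe the energy we use heaps of pieces \cite{cf,viennot}. A \emph{heap} is a finite word whose letters, called \emph{pieces}, are $k$-subsets of $[n]$. Two words are identified if they differ by exchanges of adjacent disjoint letters. We view $Sw$ as the heap $w$ with the piece $S$ dropped on top. A piece is \emph{exposed} if it can be moved to the front of the word. Given weights $y=(y_S)$ with $y_S\ge0$, and a square-summable function $f$ on heaps, let
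\begin{equation}\label{form}
\cE(f)=\sum_w\sum_S\big|f(Sw)-\sqrt{y_S}\,f(w)\big|^2,\qquad \Lambda(y)=\inf_{\|f\|_2=1}\cE(f).
\end{equation}
Consider the Markov chain that drops each $S$ at rate $y_S$ and removes each exposed piece at rate $1$. Then $\Lambda(y)$ is the bottom of the spectrum of minus its generator. We write $\Lambda_n(r)$ when all weights equal $rn/\binom nk$.

The limit of $\Lambda_n(r)/n$ is expressed through the following maximization. Fix $\beta>0$ and an integer $J\ge2$, and let $h=\beta/J$. Take a possibly empty family of integer intervals $[\tau,\tau')$, $1\le\tau<\tau'\le J$, with all endpoints distinct, in which any two members are nested or disjoint. The \emph{visible part} of a member is what remains after removing the members strictly inside it. The set $\sigma$ of all visible parts is called a \emph{history}. It determines the family, since a visible part contains the first and last elements of its interval.

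A \emph{type} is a tuple $\mathbf B=(B_1,\dots,B_k)$ of nonempty subsets of $[J-1]$ with a common minimum and a common maximum. Its weight is $u_{\mathbf B}=h^2\exp(-h|B_1\cap\dots\cap B_k|)$. With $0\ln0=0$, put
\begin{equation}\label{Phi}
\Phi(\beta,J)=\max_{\mu,\pi}\Big\{-\sum_\sigma\mu_\sigma\ln\mu_\sigma+\sum_B\mu(B)\ln\frac{\mu(B)}{\ee}+\sum_{\mathbf B}\pi_{\mathbf B}\ln\frac{\ee\,r\,u_{\mathbf B}}{\pi_{\mathbf B}}\Big\}.
\end{equation}
Here $\mu$ is a probability distribution on histories, $\mu(B)=\sum_{\sigma\ni B}\mu_\sigma$, and the numbers $\pi_{\mathbf B}\ge0$ satisfy $\mu(B)=\sum_{\mathbf B}\pi_{\mathbf B}\,|\{j:B_j=B\}|$ for every $B$.

\begin{theorem}\label{th2}
The limits
\begin{equation}\label{limit}
e_k(r)=\lim_{n\to\infty}\frac{\Lambda_n(r)}n=r-\lim_{\beta\to\infty}\lim_{J\to\infty}\frac{\Phi(\beta,J)}\beta
\end{equation}
exist. If $p\ln d\to0$, then $E_0/n\to e_k(r)$ in probability. Moreover, $e_k(r)>0$ if and only if $r>r_{cr}$, and
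\[
\big(\sqrt r-1/\sqrt k\big)_+^2\le e_k(r)\le\big(\sqrt r-\sqrt{r_{cr}}\big)_+^2 .
\]
\end{theorem}

Thus the limiting energy depends neither on the rank nor on how fast the domain grows. Both theorems rest on a comparison that does not require the hypergraph to be random.

\begin{theorem}\label{th3}
Let the scopes $S_1,\dots,S_m$ be independent $k$-subsets of $[n]$ with arbitrary laws, possibly deterministic, and choose the subspaces as in Step 2. Put $y_S=p\sum_i\Pr[S_i=S]$, and suppose that $\sum_{S\ni v}y_S\le R$ for every $v$. Then
\[
\big|\E[E_0]-\Lambda(y)\big|\le Cn\big((p+d^{-2/3})\ln d\big)^{1/4},\qquad \operatorname{Var}[E_0]\le2Rpn,
\]
where $C$ depends only on $k$ and $R$.
\end{theorem}

\section{Some Lemmas}

Unless stated otherwise, constants in $O(\cdot)$ depend only on $k$ and $R$, where $R=kr$ for equal weights. Lemmas \ref{merge}--\ref{types} concern heaps only. Lemmas \ref{gauss}--\ref{wold} connect heaps with the Hamiltonian, and Lemma \ref{sparse} is used for \eqref{sat}.

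It is convenient to let several pieces have the same scope. Let $\mathcal P$ be a finite set of pieces $a$, with scopes $S(a)$ and weights $y_a>0$, such that the total weight at each variable is at most $R$. Two pieces commute when their scopes are disjoint. Heaps, $\cE$ and $\Lambda$ are defined as in \eqref{form}. Let $Y=\sum_ay_a\le Rn$. The indicator of the empty heap shows that $\Lambda\le Y$.

A piece of a heap lies \emph{above} another if it comes earlier in every word for the heap. Let $|w|$ be the number of pieces of $w$, let $\deg_w(v)$ be the number containing $v$, and let $\tp(w)\le n/k$ be the number that are exposed. Multiplication of heaps is cancellative, so for a unit vector $f\ge0$,
\begin{equation}\label{expand}
\cE(f)=Y+\sum_w\tp(w)f(w)^2-2\sum_{a,w}\sqrt{y_a}\,f(aw)f(w).
\end{equation}

\begin{lemma}\label{merge}
Merging all pieces with scope $S$ into one piece of weight $y_S=\sum_{S(a)=S}y_a$, for every $S$, does not change $\Lambda$.
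\end{lemma}

\begin{proof}
A heap $w$ is a heap $\bar w$ of scopes in which each occurrence of $S$ is labelled by a piece with scope $S$. Given $\bar f$, the function $f(w)=\bar f(\bar w)\prod_{a\in w}(y_a/y_{S(a)})^{1/2}$ has the same norm and the same value of $\cE$.

Given $f$, let $\bar f(\bar w)$ be the norm of $f$ on the labellings of $\bar w$. As $a$ ranges over the pieces with scope $S$ and $w$ over these labellings, the vectors $(f(aw))$ and $(\sqrt{y_a}f(w))$ have norms $\bar f(S\bar w)$ and $\sqrt{y_S}\bar f(\bar w)$. Hence $\cE(\bar f)\le\cE(f)$ by the triangle inequality.
\end{proof}

Pieces of weight zero may also be left out of \eqref{form}. Indeed, each heap factors uniquely as $ww_0$, where $w_0$ consists of the pieces of weight zero and all pieces below them, and each $w_0$ contributes a separate copy of the form without these pieces.

\begin{lemma}\label{trunc}
Suppose that $\mathcal P$ is divided into classes of total weight at most $p$ each, and let $M$ be a positive integer with $p+1/M\le\eta^2\le1$, where $\eta>0$. Call a heap \emph{admissible} if it uses each class at most once and has all degrees at most $M$. Then there is a unit vector $f$, supported on admissible heaps, such that
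\[
\cE(f)\le\Lambda+O(n\sqrt\eta),\qquad \sum_w|w|f(w)^2\le n/\eta .
\]
\end{lemma}

\begin{proof}
Take a unit vector $f_0\ge0$ with $\cE(f_0)\le\Lambda+n\sqrt\eta$. Given $w$, mark each of its pieces independently with probability $\eta$. Delete the marked pieces and everything below them, and call the result $w'$. From $w'$ delete every piece whose class is repeated in $w'$ or which contains a variable of degree greater than $M$ in $w'$, again with everything below. The result $w''$ is admissible. Define $f\ge0$ by
\[
f(u)^2=\sum_wf_0(w)^2\Pr[w''=u].
\]
If $\deg_{w'}(v)\ge j$, then the top $j$ pieces at $v$ are unmarked. So $\E\deg_{w'}(v)\le1/\eta$, which gives the second assertion.

Every exposed piece of $w''$ is exposed in $w$. Thus the second term of \eqref{expand} does not increase when $f_0$ is replaced by $f$. For the third term, use the same marks on $w$ and on its copy in $aw$. Let $G(a,w)$ be the event that $a$ is unmarked, its class does not occur in $w'$, and all its variables have degree less than $M$ in $w'$. On this event $(aw)''=aw''$. By the Cauchy--Schwarz inequality,
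\[
f(au)f(u)\ge\sum_wf_0(aw)f_0(w)\Pr[G(a,w),\ w''=u].
\]
Put $b(a,w)=1-\Pr[G(a,w)]$. For every $w$,
\[
\sum_ay_ab(a,w)\le\eta Y+\frac{pn}\eta+\frac{Rn}{M\eta}=O(\eta n).
\]
Since $\sum_{a,w}f_0(aw)^2\le n$, another use of Cauchy--Schwarz gives
\[
\cE(f)-\cE(f_0)\le2\sum_{a,w}\sqrt{y_a}\,f_0(aw)f_0(w)b(a,w)=O(n\sqrt\eta).\qedhere
\]
\end{proof}

In the next three lemmas the pieces are all the $k$-sets, each of weight $y=rn/\binom nk$.

\begin{lemma}\label{positive}
If $r>r_{cr}$, then $\liminf_{n\to\infty}\Lambda_n(r)/n>0$.
\end{lemma}

\begin{proof}
Let $c=kr>c_k$. A \emph{tree at $v$} is defined recursively. It consists of a piece $S\ni v$ and, for each $x\in S\setminus\{v\}$, a possibly empty sequence of trees at $x$. Every piece must introduce $k-1$ variables not introduced elsewhere and different from the root $v$. The heap of the tree is the product of the heaps of its subtrees, each sequence in its given order, followed by $S$. Different trees at $v$ have different heaps.

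For fixed $\ell$, the sum of $y^\ell$ over the trees at $v$ with $\ell$ pieces tends to $z_\ell c^\ell$, where the formal series $z=\sum_{\ell\ge1}z_\ell c^\ell$ satisfies
\[
z=c\,(1+z+z^2+\cdots)^{k-1}.
\]
If this series converged at our value of $c$, we would get $z<1$ and $c=z(1-z)^{k-1}\le c_k$. So it diverges. Hence there is a constant $L$ such that, for large $n$, the set $\mathcal W_v$ of heaps of trees at $v$ with at most $L$ pieces satisfies $\sum_{u\in\mathcal W_v}y^{|u|}\ge4$.

If a heap equals $uw$ with $u\in\mathcal W_v$, then $u$ consists of its highest piece containing $v$ and all pieces above that one. So $(u,w)\mapsto uw$ is injective, and $\sum_{u,w}|f(uw)|^2\le1$ for every unit vector $f$. The triangle inequality, applied for each $v$, gives
\begin{equation}\label{code}
n\le\sum_v\sum_{u\in\mathcal W_v}\sum_w\big|f(uw)-y^{|u|/2}f(w)\big|^2 .
\end{equation}

Put $\partial f(a,w)=f(aw)-\sqrt yf(w)$. Fix a word $a_1\cdots a_\ell$ for each $u$. Every letter except the last meets a later letter, and $v\in a_\ell$. Telescoping gives
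\[
\big|f(uw)-y^{\ell/2}f(w)\big|^2\le L\sum_{j=1}^\ell y^{j-1}\big|\partial f(a_j,a_{j+1}\cdots a_\ell w)\big|^2 .
\]
Insert this in \eqref{code}, fix $j\le\ell\le L$, and consider the coefficient of a given $|\partial f(a,w')|^2$. Each of $a_{j+1},\dots,a_\ell$ is among the top $L$ pieces of $w'$ at each of its variables, and together with $a$ they form a connected hypergraph. So the number of choices for them is bounded in terms of $k$ and $L$. They determine $w$ and leave at most $k$ choices for $v$. Finally, choose $a_{j-1},\dots,a_1$ in this order. Each must meet a letter already chosen, so each contributes total weight at most $kLc$. The coefficient is therefore bounded independently of $n$, and \eqref{code} yields $n\le C(k,r)\cE(f)$.
\end{proof}

Let $K_\beta(w,w')$ be the transition probabilities of the chain in time $\beta$, and let $Z_n(\beta)=K_\beta(\emptyset,\emptyset)$. With respect to Lebesgue measure on the jump times, a trajectory $(w_\tau)$ with $N$ arrivals has density
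\begin{equation}\label{density}
\ee^{-rn\beta}\,y^N\exp\Big(-\int_0^\beta\tp(w_\tau)\,d\tau\Big).
\end{equation}

\begin{lemma}\label{return}
As $\beta\to\infty$, $\ \sup_{n\ge k}\big|\Lambda_n(r)/n+(\beta n)^{-1}\ln Z_n(\beta)\big|\to0$.
\end{lemma}

\begin{proof}
Let $A$ be the bounded self-adjoint operator with quadratic form $\cE$. By \eqref{expand}, conjugation by $y^{|w|/2}$ turns $-A$ into the generator of the chain, and hence $\ee^{-\beta A}$ into $K_\beta$. In particular $Z_n(\beta)\le\ee^{-\beta\Lambda_n(r)}$.

Fix $0<\eta<1$ and $M=\lceil2/\eta^2\rceil$. Split each piece into pieces of weight at most $\eta^2/2$, each forming its own class. Apply Lemma \ref{trunc} and merge as in Lemma \ref{merge}. This gives a unit vector $f$ with $\cE(f)\le\Lambda_n(r)+O(n\sqrt\eta)$, supported on the finite set of heaps with at most $Mn$ pieces. The spectral radius of a nonnegative matrix is at most its largest row sum, so Jensen's inequality gives
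\[
\ee^{-\beta\cE(f)}\le\langle f,\ee^{-\beta A}f\rangle\le\max_{|w|\le Mn}\sum_{|w'|\le Mn}K_\beta(w,w').
\]

From a trajectory counted on the right, erase the pieces that are present at time $0$ or at time $\beta$. A piece lying above a remaining piece arrives later and leaves earlier, so it also remains. We obtain a trajectory from $\emptyset$ to $\emptyset$ for which the integral in \eqref{density} is no larger. The erased data are the departure times, if any, of the initial pieces, and the scopes and arrival times of at most $Mn$ new pieces. Hence each row sum is at most
\[
Z_n(\beta)(1+\beta)^{Mn}\sum_{j\le Mn}\frac{(rn\beta)^j}{j!}\le Z_n(\beta)(1+\beta)^{2Mn}\ee^{rn}.
\]
Take logarithms, divide by $\beta n$, and let first $\beta\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{lemma}\label{types}
For every $\beta>0$, $\ \lim_{n}n^{-1}\ln Z_n(\beta)=-r\beta+\lim_J\Phi(\beta,J)$, and both limits exist.
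\end{lemma}

\begin{proof}
In this proof constants may depend on $\beta$. A trajectory from $\emptyset$ to $\emptyset$ is the same as a finite set of triples $(S,\tau,\tau')$, $0<\tau<\tau'<\beta$, such that at each variable the intervals are nested or disjoint. Let $V=\exp(-\int\tp)$ for such a set and $V=0$ for any other finite set of triples. By \eqref{density}, $\ee^{rn\beta}Z_n(\beta)=\int V$, where the measure on sets of $N$ triples is $y^N\prod d\tau\,d\tau'/N!$. This measure is $\exp(rn\beta^2/2)$ times a Poisson law. Note that $V\le1$ and that the empty set contributes $1$. Choose $C_0$ so that the sets with $N>C_0n$ have measure at most $1$.

Cut $[0,\beta]$ into $J$ cells of length $h$. Call a set of triples \emph{clean} if no variable has two endpoints in one cell. Given $N\le C_0n$, reveal the triples one at a time. Whatever the past, a new triple violates cleanness, alone or with an earlier triple, with probability at most $(1+8k^2C_0)/J$. For fixed $\delta>0$, the probability of more than $\delta n$ such triples is at most $2^{C_0n}O(1/J)^{\delta n}$. So these sets also have measure at most $1$ when $J$ is large.

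Every other set becomes clean after at most $\delta n$ deletions. Deleting a triple from a trajectory leaves a trajectory, and increases $\int\tp$ by at most $k\beta$. Therefore
\[
\int_{\rm clean}V\le\int V\le2+\sum_{j\le\delta n}\frac{(\ee^{k\beta}rn\beta^2/2)^j}{j!}\int_{\rm clean}V .
\]
In a clean set, move each endpoint to the right end of its cell. This preserves the order of the endpoints at each variable, and changes $\int\tp$ by at most $2khN$, which is $O(hn)$ for $N\le C_0n$. Let $\Sigma_{n,J}$ be the integral over clean sets with this rounded value of $V$. Since $\delta$ is arbitrary,
\begin{equation}\label{round}
\lim_{J\to\infty}\limsup_{n\to\infty}\frac1n\Big|\ln\int V-\ln\Sigma_{n,J}\Big|=0 .
\end{equation}

To compute $\Sigma_{n,J}$, order each scope in all $k!$ ways and divide $y$ by $k!$. A rounded trajectory gives each variable a history, and each piece a type, consisting of its visible parts at its $k$ variables. A piece of type $\mathbf B$ is exposed for time $h|B_1\cap\dots\cap B_k|$. Suppose that $n_\sigma$ variables have history $\sigma$ and $N_{\mathbf B}$ pieces have type $\mathbf B$. We need
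\[
n(B):=\sum_{\sigma\ni B}n_\sigma=\sum_{\mathbf B}N_{\mathbf B}|\{j:B_j=B\}|\quad\text{for all }B.
\]
Once the histories are assigned, the pieces can be assembled in $\prod_Bn(B)!/\prod_{\mathbf B}N_{\mathbf B}!$ ways. The $k$ variables of a piece are automatically distinct, because the endpoints in a history are distinct. Hence
\[
\Sigma_{n,J}=\sum_{(n_\sigma),(N_{\mathbf B})}\frac{n!}{\prod_\sigma n_\sigma!}\prod_Bn(B)!\prod_{\mathbf B}\frac{(u_{\mathbf B}\,y/k!)^{N_{\mathbf B}}}{N_{\mathbf B}!}.
\]
For fixed $J$ there are polynomially many terms, and $y/k!\sim rn^{1-k}$. By Stirling's formula, $n^{-1}$ times the logarithm of a term is, uniformly up to $o(1)$, the expression in \eqref{Phi} at $\mu_\sigma=n_\sigma/n$ and $\pi_{\mathbf B}=N_{\mathbf B}/n$. This expression is continuous, and the feasible set is a rational polytope. Every rational point of it is attained up to $O(1/n)$, by giving boundedly many extra variables the empty history. So $n^{-1}\ln\Sigma_{n,J}\to\Phi(\beta,J)$, and \eqref{round} completes the proof.
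\end{proof}

We now turn to the setting of Theorem \ref{th3}. Let $D=d^k$ and $\nu_i(S)=\Pr[S_i=S]$. The pieces are the pairs $a=(i,S)$ with $\nu_i(S)>0$. Such a piece has scope $S$, class $i$ and weight $y_a=p\nu_i(S)$. Then $Y=mp$, and $\Lambda=\Lambda(y)$ by Lemma \ref{merge}.

Take independent standard complex Gaussian vectors $g_{i1},\dots,g_{iq}\in\C^D\cong(\C^d)^{\otimes S_i}$, and realize $F_i$ as their span. Put
\[
W_i=\frac1D\sum_{j=1}^qg_{ij}g_{ij}^*=pI+\frac{\sqrt q}D\gamma_i,\qquad \widetilde H=\sum_iW_i,\qquad\lambda=\lambda_{\min}(\widetilde H).
\]
The Hermitian matrix $\gamma=\gamma_i$ is centered, and Wick's formula gives
\begin{equation}\label{wick}
\begin{aligned}
\E[\gamma_{bc}\overline{\gamma_{b'c'}}]&=\delta_{bb'}\delta_{cc'},\\
\E[\overline{\gamma_{bc}}\,\gamma_{zz'}\gamma_{b'c'}]&=q^{-1/2}\big(\delta_{bz}\delta_{b'z'}\delta_{cc'}+\delta_{bb'}\delta_{c'z}\delta_{cz'}\big).
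\end{aligned}
\end{equation}

Let $\omega_i=(S_i,g_{i1},\dots,g_{iq})$, and let $\E_i$ denote integration over $\omega_i$ alone. Let $L^2$ be the space of square-integrable functions $\xi$ of $(\omega_1,\dots,\omega_m)$ with values in $\mathcal H\otimes\mathcal K$. Here $\mathcal K$ is an auxiliary space on which $\widetilde H$ acts trivially. We write $|\xi|$ for the pointwise norm, and
\[
\|\xi\|^2=\E|\xi|^2,\qquad \Inf_i(\xi)=\|\xi-\E_i\xi\|^2,\qquad\Inf(\xi)=\sum_i\Inf_i(\xi).
\]

\begin{lemma}\label{gauss}
\emph{(i)} If $p\le1/16$, then $\E[E_0]=\E[\lambda]+O(np^{1/3})$.

\emph{(ii)} $\operatorname{Var}[E_0]\le2pY$.

\emph{(iii)} If $\|\xi\|=1$ and $|\xi|$ has finite moments of all orders, then
\[
\E[\lambda]\le\E\langle\xi,\widetilde H\xi\rangle+4\sqrt{pY\Inf(\xi)} .
\]
\end{lemma}

\begin{proof}
(i) A fixed test vector shows that $\E[E_0]$ and $\E[\lambda]$ are at most $Y$. By unitary invariance, $\E[W_i\mid S_i,F_i]=P_i$. Since $\lambda_{\min}$ is concave, $\E[\lambda]\le\E[E_0]$.

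Conversely, let $\delta=p^{1/3}$, and let $P_i'$ be the spectral projector of $W_i$ for $[1-\delta,\infty)$. On $\C^D$, write its rank as $q-j_i$. By \eqref{wick}, $\E\tr(W_i-P_i)^2=qp$, so $\E j_i\le qp/\delta^2$. Unitary invariance gives $\E[P_i-P_i'\mid S_i,P_i']\le\frac{j_i}{D-q}I$. Testing $H$ on a ground vector of $\sum_iP_i'$, we obtain
\[
\E[E_0]\le\frac{\E[\lambda]}{1-\delta}+\frac{Yp}{\delta^2(1-p)} .
\]

(ii) and (iii). Let $\lambda_{-i}$ and $\phi$ be the least eigenvalue and a unit ground vector of $\widetilde H-W_i$. Then $0\le\lambda-\lambda_{-i}\le\langle\phi,W_i\phi\rangle$. The reduced state of $\phi$ on any scope has Hilbert--Schmidt norm at most $1$, so \eqref{wick} gives
\[
\E_i\langle\phi,W_i\phi\rangle=p,\qquad\E_i\langle\phi,W_i\phi\rangle^2\le p^2+q/D^2\le2p^2 .
\]
By Jensen's inequality the same bounds hold for $P_i$ and a ground vector of $H-P_i$. Thus (ii) follows from the Efron--Stein inequality.

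Now write $\lambda-\E\lambda=\sum_i\Delta_i$ with $\Delta_i=\E_{i+1}\cdots\E_m(\lambda-\E_i\lambda)$. Then $\E_i\Delta_i=0$, $\Delta_i\ge-p$ and $\E_i\Delta_i^2\le2p^2$. With $x=\E_i\xi$ and $\zeta=\xi-x$, we have $\E[|x|^2\Delta_i]=0$. Hence
\[
\E[|\xi|^2\Delta_i]=2\operatorname{Re}\E[\langle x,\zeta\rangle\Delta_i]+\E[|\zeta|^2\Delta_i]\ge-2\sqrt2\,p\|\zeta\|-p\|\zeta\|^2\ge-4p\sqrt{\Inf_i(\xi)} .
\]
Sum over $i$, apply Cauchy--Schwarz, and use $|\xi|^2\lambda\le\langle\xi,\widetilde H\xi\rangle$.
\end{proof}

\begin{lemma}\label{gibbs}
Let $\mathcal K=\mathcal H^*$. For every $\beta>0$ there is a unit vector $\xi\in L^2$ with
\[
\E\langle\xi,\widetilde H\xi\rangle\le\E[\lambda]+\frac{n\ln d}\beta,\qquad\Inf(\xi)\le\beta Y .
\]
\end{lemma}

\begin{proof}
Let $\rho=\ee^{-\beta\widetilde H}/\tr\ee^{-\beta\widetilde H}$ and $\xi=\sqrt\rho\in\mathcal H\otimes\mathcal H^*$. The entropy of $\rho$ is at most $n\ln d$, and $\tr\ee^{-\beta\widetilde H}\ge\ee^{-\beta\lambda}$. This gives the first bound.

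Let $\rho_i$ be the corresponding state for $\widetilde H-W_i$. Then
\[
|\sqrt\rho-\sqrt{\rho_i}|^2\le-2\ln\tr(\sqrt\rho\sqrt{\rho_i})\le\tr\rho_i(\ln\rho_i-\ln\rho)\le\beta\tr(\rho_iW_i).
\]
The middle step is Jensen's inequality in the eigenbases of the two states. The last step holds because adding $W_i\ge0$ decreases the partition function. As $\rho_i$ does not depend on $\omega_i$, we get $\Inf_i(\xi)\le\beta p$.
\end{proof}

Next we introduce creation operators. This is a standard way to handle Gaussian disorder, and a related construction was used for the SYK model in \cite{bkm}. For a variable $v$ and a set $A$ of pieces containing $v$, let
\[
\cF_v(A)=\C^d\otimes\bigotimes_{a\in A}(\C^d\otimes\C^d).
\]
For a piece $a\notin A$ containing $v$, define an isometry $t_{a,v}:\cF_v(A)\to\cF_v(A\cup\{a\})$ by
\begin{equation}\label{local}
t_{a,v}\big(|c\rangle\otimes\psi\big)=d^{-1/2}\sum_{b=1}^d|b\rangle\otimes|b,c\rangle_a\otimes\psi .
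\end{equation}
For $T\subseteq\mathcal P$, let $T_v$ be the set of its pieces containing $v$. Put $\cF(T)=\bigotimes_v\cF_v(T_v)$ and $\cF=\bigoplus_T\cF(T)$. Let $t_a$ act on $\cF(T)$ as $\bigotimes_{v\in S(a)}t_{a,v}$ if $a\notin T$, and as zero otherwise.

For $a=(i,S)$ and $b,c\in[d]^S$, identify $\bigotimes_{v\in S}|b_v,c_v\rangle_a$ with the function
\[
-\nu_i(S)^{-1/2}\,\mathbf 1[S_i=S]\,(\gamma_i)_{bc}.
\]
For fixed $i$, these functions and the constant $1$ are orthonormal, by \eqref{wick}. Let $\mathcal R_i$ be their orthogonal complement among scalar functions of $\omega_i$. Then $L^2$ is the orthogonal sum of the spaces $\cF(T)\otimes\mathcal K\otimes\bigotimes_{i\in N}\mathcal R_i$, where $T$ uses each class at most once and $N$ is a set of classes not used by $T$. So we may regard $L^2$ as a subspace of
\[
\cF\otimes\mathcal K\otimes\bigotimes_i(\C\oplus\mathcal R_i),
\]
and let operators on $\cF$ act on the first factor. Call $\xi\in L^2$ \emph{multi-affine} if it has only components with $N=\emptyset$. The components $\xi_T$ of any $\xi\in L^2$ satisfy
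\begin{equation}\label{number}
\sum_T|T|\,\|\xi_T\|^2\le\Inf(\xi),
\end{equation}
with equality if $\xi$ is multi-affine. Put $Q_t(\xi)=\sum_a\|t_a^*\xi-\sqrt{y_a}\,\xi\|^2$.

\begin{lemma}\label{energy}
For every $\xi\in L^2$,
\[
\sqrt{Q_t(\xi)}\le\sqrt{\E\langle\xi,\widetilde H\xi\rangle}+\sqrt{2p\Inf(\xi)} .
\]
If $\xi$ is multi-affine, then also $\sqrt{\E\langle\xi,\widetilde H\xi\rangle}\le\sqrt{Q_t(\xi)}+2\sqrt{2p\Inf(\xi)}$.
\end{lemma}

\begin{proof}
For $a=(i,S)$, let $\E_a$ denote integration over $\omega_i$ conditioned on $S_i=S$. On functions that do not depend on $\omega_i$, the operator $t_a$ is multiplication by $-(D\nu_i(S))^{-1/2}\mathbf 1[S_i=S]\gamma_i$. For $\xi\in L^2$, the vector $t_a^*\xi$ is such a function. By duality, $t_a^*\xi=-\sqrt{\nu_i(S)/D}\;\E_a[\gamma_i\xi]$. Therefore
\[
Q:=\sum_{a=(i,S)}\frac{\nu_i(S)}p\big\|\E_a[W_i\xi]\big\|^2=\sum_a\big\|t_a^*\xi-\sqrt{y_a}\,\E_a\xi\big\|^2 .
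\]
The functions $\xi-\E_i\xi$ and $\E_i\xi-\E_a\xi$ are orthogonal, so $\sum_S\nu_i(S)\|\xi-\E_a\xi\|^2\le2\Inf_i(\xi)$. Hence $|\sqrt Q-\sqrt{Q_t(\xi)}|\le\sqrt{2p\Inf(\xi)}$.

Expand $\E_a\langle\xi-x,W_i(\xi-x)\rangle\ge0$ with $x=\E_a[W_i\xi]/p$. This gives $\E_a\langle\xi,W_i\xi\rangle\ge|\E_a[W_i\xi]|^2/p$. So $Q\le\E\langle\xi,\widetilde H\xi\rangle$, and the first assertion follows.

Now let $\xi$ be multi-affine. Fix $\omega_j$ for $j\ne i$, and condition on $S_i=S$. Then $\xi=x+\zeta$, where $x=\E_i\xi$ and $\zeta=\sum_{b,c,z}\gamma_{bc}\,|z\rangle\otimes A^z_{bc}$. Here $z$ runs over the basis of $(\C^d)^{\otimes S}$, and the vectors $A^z_{bc}$ belong to the remaining factors. By \eqref{wick},
\[
\E_a[\gamma\zeta]=\sum_{b,c}|c\rangle\otimes A^b_{bc},\qquad
\sqrt q\;\E_a\langle\zeta,\gamma\zeta\rangle=\big|\E_a[\gamma\zeta]\big|^2+\sum_{b,c,z}\langle A^z_{bc},A^c_{bz}\rangle .
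\]
The last sum is at most $\E_a|\zeta|^2$ by Cauchy--Schwarz. Substituting $W_i=pI+\sqrt q\,\gamma/D$, we get
\[
\E_a\langle\xi,W_i\xi\rangle\le\big|\sqrt p\,x+D^{-1/2}\E_a[\gamma\zeta]\big|^2+\Big(p+\frac1D\Big)\E_a|\zeta|^2
\le\frac{|\E_a[W_i\xi]|^2}p+2p\,\E_a|\zeta|^2 .
\]
Thus $\E\langle\xi,\widetilde H\xi\rangle\le Q+2p\Inf(\xi)$, which gives the second assertion.
\end{proof}

In the next two lemmas, let $\eta=(p+d^{-2/3})^{1/2}$ and $M=\lceil d^{2/3}\rceil$, and assume that $\eta\le1/4$. Note that $p+1/M\le\eta^2$ and $(M-1)/d\le\eta$.

\begin{lemma}\label{orth}
There are operators $s_a$ on $\cF$ with the following properties.

\emph{(i)} If $a\notin T$ and $|T_v|<M$ for all $v\in S(a)$, then $s_a$ maps $\cF(T)$ isometrically into $\cF(T\cup\{a\})$. Otherwise it vanishes on $\cF(T)$.

\emph{(ii)} If $a$ and $a'$ have disjoint scopes, then $s_a$ commutes with $s_{a'}$ and $s_{a'}^*$. If $a\ne a'$ and their scopes meet, then $s_a^*s_{a'}=0$.

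\emph{(iii)} Put $Q_s(\xi)=\sum_a\|s_a^*\xi-\sqrt{y_a}\,\xi\|^2$. For $\xi\in L^2$,
\[
\sqrt{Q_s(\xi)}\le\sqrt{Q_t(\xi)}+O\big(\eta\sqrt{\Inf(\xi)}\big).
\]
The same holds with $s$ and $t$ exchanged if $\xi_T=0$ whenever $\max_v|T_v|>M$.
\end{lemma}

\begin{proof}
Fix $v$ and a set $A$ of pieces containing $v$, with $1\le|A|\le M$. For distinct $a,a'\in A$, formula \eqref{local} gives
\[
t_{a,v}^*t_{a',v}\big(|c\rangle\otimes|b',c'\rangle_a\otimes\psi\big)=d^{-1}\,|c'\rangle\otimes|b',c\rangle_{a'}\otimes\psi .
\]
So this operator has norm $1/d$. Let $\Theta:\bigoplus_{a\in A}\cF_v(A\setminus\{a\})\to\cF_v(A)$ have the components $t_{a,v}$. Then $\|\Theta^*\Theta-I\|\le(M-1)/d\le\eta$. Hence $\Theta(\Theta^*\Theta)^{-1/2}$ is an isometry within distance $\eta$ of $\Theta$. Its components $s_{a,v}$ are isometries with mutually orthogonal ranges, and $\|s_{a,v}-t_{a,v}\|\le\eta$. For $|A|>M$ let $s_{a,v}=0$. Define $s_a$ from the $s_{a,v}$ as $t_a$ was defined from the $t_{a,v}$. Properties (i) and (ii) can be checked one tensor factor at a time.

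Let $\chi_a$ project onto the $\cF(T)$ with $|T_v|<M$ for all $v\in S(a)$. Then $\|s_a-t_a\chi_a\|\le k\eta$, and $s_a^*-\chi_at_a^*$ vanishes on $\cF(T)$ unless $a\in T$. Also, at most $k|T|/M$ variables have $|T_v|\ge M$. By \eqref{number},
\[
\sum_a\|(s_a^*-\chi_at_a^*)\xi\|^2\le k^2\eta^2\Inf(\xi),\qquad\sum_ay_a\|(I-\chi_a)\xi\|^2\le\frac{kR}M\Inf(\xi).
\]
The first part of (iii) now follows from
\[
s_a^*-\sqrt{y_a}=\chi_a(t_a^*-\sqrt{y_a})+(s_a^*-\chi_at_a^*)-\sqrt{y_a}(I-\chi_a).
\]
Under the extra assumption we have $t_a^*\xi=\chi_at_a^*\xi$, which gives the second part.
\end{proof}

By (ii), the product $s_w=s_{a_1}\cdots s_{a_\ell}$ depends only on the heap $w=a_1\cdots a_\ell$. The next lemma is a Wold-type decomposition. Relations such as (ii) are familiar from Toeplitz algebras of partially commutative monoids \cite{cl}.

\begin{lemma}\label{wold}
\emph{(i)} $Q_s(\xi)\ge\Lambda\|\xi\|^2$ for every $\xi\in L^2$.

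\emph{(ii)} Let $\mathcal K=\C$, and let $f$ be a unit vector supported on admissible heaps. Then there is a multi-affine unit vector $\xi$, with $\xi_T=0$ whenever $\max_v|T_v|>M$, such that $Q_s(\xi)=\cE(f)$ and $\Inf(\xi)=\sum_w|w||f(w)|^2$.
\end{lemma}

\begin{proof}
(i) The operators $s_as_a^*$ are commuting projectors. So
\[
\Pi=\prod_a(I-s_as_a^*)=\sum_U(-1)^{|U|}s_Us_U^*
\]
is a projector, where $U$ ranges over sets of pieces with pairwise disjoint scopes. The factorizations $u=wU$ of a heap $u$ correspond to the subsets $U$ of its lowest pieces, and their signs cancel unless $u$ is empty. Since $s_w=0$ for $|w|>|\mathcal P|$, all sums are finite, and
\[
\sum_ws_w\Pi s_w^*=I .
\]
Thus the map that sends $\xi$ to the vector-valued function $f_\xi(w)=\Pi s_w^*\xi$ is an isometry on the whole ambient space. It sends $s_a^*\xi$ to $w\mapsto f_\xi(aw)$. Applying the definition of $\Lambda$ to each coordinate of $f_\xi$, we get
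\[
Q_s(\xi)=\sum_{a,w}\|f_\xi(aw)-\sqrt{y_a}f_\xi(w)\|^2\ge\Lambda\|\xi\|^2 .
\]

(ii) Fix a unit vector $\phi\in\cF(\emptyset)=\mathcal H$. For admissible $w$, the vector $s_w\phi$ is a unit vector in $\cF(T)$, where $T$ is the set of pieces of $w$. Move $s_a^*$ to the first letter of $w$ that meets $a$, or to $\phi$ if there is none. This shows that $s_a^*s_w\phi=s_u\phi$ if $w=au$, and that $s_a^*s_w\phi=0$ if there is no such $u$. By induction on $|w|$, the vectors $s_w\phi$ are orthonormal. So $\xi=\sum_wf(w)s_w\phi$ has the stated properties.
\end{proof}

The last lemma is about the uniformly random scopes of Step 1.

\begin{lemma}\label{sparse}
Let $p\to0$ and $\Delta=km/n$. With high probability, for every set $U$ of at most $n/\Delta^3$ variables, at most $2|U|$ scopes have two or more variables in $U$. If this holds and $2kq<d$, then the constraints with scopes inside any such $U$ have a solution that is a product vector.
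\end{lemma}

\begin{proof}
For $|U|=j$, the number of such scopes is binomial with mean at most $k\Delta j^2/(2n)$. Since $\Delta\to\infty$, the probability of failure is at most
\[
\sum_{1\le j\le n/\Delta^3}\Big(\frac{\ee n}j\Big)^j\Big(\frac{k\Delta j}n\Big)^{2j}\le\sum_{j\ge1}\Big(\frac{\ee k^2}\Delta\Big)^j=o(1).
\]
Every nonempty subset of $U$ then has a variable lying in at most $2k$ of the scopes inside that subset. So $U$ can be ordered in such a way that each variable is the last one of at most $2k$ scopes inside $U$. Choose the vectors of the variables in this order. Each must satisfy at most $2kq<d$ homogeneous linear equations, so it can be chosen nonzero.
\end{proof}

\section{Proof of Theorems}

\noindent\emph{Proof of Theorem \ref{th3}.} The variance bound is Lemma \ref{gauss}(ii). Let $\varepsilon=((p+d^{-2/3})\ln d)^{1/4}$. Both $\E[E_0]$ and $\Lambda$ lie in $[0,Rn]$, so we may assume that $\varepsilon\le1/2$. Then $d\ge3$, $\eta\le\varepsilon^2\le1/4$ and $p^{1/3}\le\varepsilon$. By Lemma \ref{gauss}(i), it suffices to show that $\E[\lambda]=\Lambda+O(\varepsilon n)$.

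For the lower bound, take $\xi$ from Lemma \ref{gibbs} with $\beta=(\ln d)/\varepsilon$. Then $\eta^2\Inf(\xi)\le\varepsilon^3Y$. Lemmas \ref{wold}(i), \ref{orth}(iii) and \ref{energy} give
\[
\sqrt\Lambda\le\sqrt{Q_s(\xi)}\le\sqrt{\E[\lambda]+\varepsilon n}+O(\varepsilon\sqrt n).
\]
Hence $\Lambda\le\E[\lambda]+O(\varepsilon n)$.

For the upper bound, take $f$ from Lemma \ref{trunc} and $\xi$ from Lemma \ref{wold}(ii). Then $Q_s(\xi)\le\Lambda+O(n\sqrt\eta)$ and $\Inf(\xi)\le n/\eta$. Lemmas \ref{orth}(iii) and \ref{energy} give
\[
\sqrt{\E\langle\xi,\widetilde H\xi\rangle}\le\sqrt{Q_s(\xi)}+O(\sqrt{\eta n}).
\]
Since $\xi$ is a polynomial in the Gaussian entries and their conjugates, Lemma \ref{gauss}(iii) applies. It yields $\E[\lambda]\le\Lambda+O(n\sqrt\eta)\le\Lambda+O(\varepsilon n)$. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{lll}.} For $U\subseteq[n]$, let $\mathcal S(U)\subseteq(\C^d)^{\otimes U}$ be the solution space of the constraints inside $U$, and let $\varrho(U)=\dim\mathcal S(U)/d^{|U|}$. If $v\in S_i\subseteq U$, then $P_i$ maps $\mathcal S(U\setminus\{v\})\otimes\C^d$ into $F_i\otimes\mathcal S(U\setminus S_i)$. Therefore
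\[
\varrho(U)\ge\varrho(U\setminus\{v\})-\sum_{i:\,v\in S_i\subseteq U}p_i\,\varrho(U\setminus S_i).
\]
Put $x=1-1/k$, so that $1-c_kx^{1-k}=x$. By induction on $|U|$, we get $\varrho(U)\ge x\varrho(U\setminus\{v\})$ for all $v\in U$. \qed

\medskip
\noindent\emph{Proof of \eqref{sat}.} As in \cite{aks}, we give the variables of high degree a product state and apply the local lemma to the rest. Fix $c'$ with $kr<c'<c_k$, and let $U_0$ be the set of variables lying in more than $c'/p$ scopes. By the Chernoff bound, $\E|U_0|\le n\ee^{-\delta/p}$ for a constant $\delta>0$. If $p\ln n\to0$, then $U_0$ is empty with high probability, and Theorem \ref{lll} applies directly.

Suppose that $q=o(d)$. With high probability $|U_0|\le n/(2\Delta^3)$ and the conclusion of Lemma \ref{sparse} holds. Start with $U=U_0$. As long as some $v\notin U$ lies in more than $4k$ scopes that meet $U$, add it to $U$. Each step increases $\sum_i(|S_i\cap U|-1)_+$ by more than $4k$. By Lemma \ref{sparse}, this sum is at most $2(k-1)|U|$ while $|U|\le2|U_0|$. So the process stops with $|U|\le2|U_0|=o(n)$.

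Give $U$ a product solution from Lemma \ref{sparse}. Each constraint that meets both $U$ and its complement becomes a constraint on the complement, of rank at most $q$ and tightness at most $q/d$. The total tightness at each $v\notin U$ is then at most $c'+4kq/d\le c_k$ for large $n$. By Theorem \ref{lll}, $X\ge(d(1-1/k))^{n-|U|}=d^{(1-o(1))n}$. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{th2} and of \eqref{unsat}.} Lemmas \ref{return} and \ref{types} give \eqref{limit}. By the triangle inequality in \eqref{form},
\begin{equation}\label{lip}
\big|\sqrt{\Lambda_n(r)}-\sqrt{\Lambda_n(r')}\big|\le\sqrt n\,\big|\sqrt r-\sqrt{r'}\big|,\qquad\sqrt{\Lambda_n(r)}\ge\sqrt{rn}-\sqrt{n/k}.
\end{equation}
In quantum Model RB we have $\Lambda(y)=\Lambda_n(mp/n)$, and $mp/n\to r$. So Theorem \ref{th3} and Chebyshev's inequality give $E_0/n\to e_k(r)$ in probability.

If $r>r_{cr}$, then $e_k(r)>0$ by Lemma \ref{positive}. Hence $E_0>0$ with high probability, which proves \eqref{unsat} and completes the proof of Theorem \ref{th1}. If $r<r_{cr}$, then \eqref{sat} with $q=1$ and $d=n$ shows that $e_k(r)=0$. The equality $e_k(r_{cr})=0$ and both bounds on $e_k(r)$ now follow from \eqref{lip}. \qed

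\medskip
\noindent{\bf Remark 5.1.} The extra hypothesis in \eqref{sat} cannot simply be dropped. For large ranks, one variable of high degree can destroy satisfiability without affecting the limiting energy. For small ranks, on the other hand, the transition is not caused by small subinstances.

\medskip
\noindent{\bf Claim 5.2.} \emph{If $q\ge d^{k-1}$, $p\to0$ and $p\ln n\to\infty$, then $\Pr[X>0]\to0$ for every fixed $r>0$.}

\medskip
\noindent{\bf Claim 5.3.} \emph{If $q=o(d)$, then for every fixed $r>0$, with high probability every set of at most $n(p/kr)^3$ variables induces a satisfiable instance.}

\medskip
For example, when $q=d^{k-1}$, the transition is at $r_{cr}$ if $d/\ln n\to\infty$, and there is no satisfiable phase at positive $r$ if $d\to\infty$ and $d=o(\ln n)$. Claim 5.3 is contained in Lemma \ref{sparse}.

\medskip
\noindent\emph{Proof of Claim 5.2.} The degree of a variable is binomial with mean $\Delta\sim kr/p$. It is therefore at least $2/p$ with probability $\ee^{-O(1/p)}=n^{-o(1)}$. The degrees are negatively associated \cite{jp}, so with high probability some variable $v$ has degree at least $2/p$.

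A subspace of dimension $q$ can forbid $\lfloor pd\rfloor\ge pd/2$ basis values of $v$ outright. So for some choice of the vectors $g_{ij}$, all values of $v$ are forbidden and $\det\widetilde H\ne0$. Given the scopes, $\det\widetilde H$ is a polynomial in the real and imaginary parts of these vectors. Hence it is almost surely nonzero, and $\ker H=\ker\widetilde H=\{0\}$. \qed

\section{Conclusions}

We have shown that growing domains make quantum Model RB exactly solvable for fixed $k$ and $p\ln d\to0$. Its ground state energy is governed at every density by a classical chain on heaps, and becomes extensive at $r_{cr}=(k-1)^{k-1}/k^{k+1}$. This is the satisfiability threshold when $q=o(d)$ or $p\ln n\to0$. It is smaller than the first moment prediction by a factor of order $\ln d$, and for rank one it holds at any rate of growth of the domain.

Two problems remain open. One is the least domain growth needed for \eqref{sat} when $q$ lies between $d$ and $d^{k-1}$. The other is the exact order in which $e_k(r)$ vanishes as $r$ decreases to $r_{cr}$.

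\end{document}
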